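# On the Complexity of Random Knapsacks with Dependent Weights and Values

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which joint distributions of weight and value make a random knapsack problem easy to solve exactly. The number of constraints is fixed and the objects are independent, but the coefficients of one object may determine one another. Suppose these coefficients are analytic functions of a parameter uniformly distributed on a closed cube, and the value is not identically zero. We prove a dichotomy. Unless the coefficients satisfy a linear identity with a certain pattern of signs, the classical dynamic program solves the problem for all capacities in expected polynomial time. If they do satisfy one, its list has at least $2^{c\sqrt n}$ entries with high probability. In that case, for rational polynomial coefficient functions, solving the problem for all capacities is as hard as approximating worst-case lattice problems. The positive half follows from a general bound on the number of Pareto-optimal solutions, which allows singular distributions.

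## 1 INTRODUCTION

A random knapsack problem with $m$ constraints is a program

$$
\begin{aligned}
V_n=\ &\max \sum_{i=1}^n X_i\delta_i \\
&\text{subject to } \sum_{i=1}^n W_{ji}\delta_i\le b_j \quad (j=1,\dots,m),\qquad \delta_i\in\{0,1\},
\end{aligned}\tag{1.1}
$$

in which the objects $(X_i,W_{1i},\dots,W_{mi})$ are independent random points of $[0,1]^{m+1}$. We keep $m$ fixed. The value and the weights of a single object may be dependent.

In this paper we study how their joint distribution governs the work needed to solve (1.1) exactly.

Mamer and Schilling (1988) found the growth of $V_n$, for $m=1$ and $b_1=1$, under a wide class of joint distributions. They pointed out that their theorem covers singular distributions, such as $W=X^\alpha$. The theory of exact algorithms has not had this generality. Dyer and Frieze (1989) treated independent uniform coefficients. Beier and Vöcking (2004) proved that the dynamic program of Nemhauser and Ullmann (1969) takes expected polynomial time when $m=1$, the weights are arbitrary, and the values are independent with bounded densities. Röglin and Teng (2009), Moitra and O'Donnell (2012), and Brunsch and Röglin (2015) obtained polynomial bounds on the number of Pareto-optimal solutions for every fixed $m$. Röglin (2020) surveys this work and raises the question of correlated objectives.

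These analyses vary one coefficient of an object while holding its other coefficients fixed. That is impossible when weight and value determine each other, and such distributions are a standard source of difficult instances. Chvátal (1980) proved exponential lower bounds, for a broad class of algorithms, when $X=W$. The difficult test problems of Pisinger (2005) include objects lying on a line and objects lying on an ellipse. We shall see that the line and the ellipse are on opposite sides of the boundary of polynomial time.

Section 2 contains three theorems.

- Theorem 1 bounds every moment of the number of Pareto-optimal solutions by a polynomial. It requires only that the *total of a fixed number of objects* not concentrate near an antichain.
- Theorem 2, our main result, concerns coefficients that are analytic functions of a parameter in a closed cube, with $X\not\equiv0$. The only obstruction is an identity $\lambda_0X-\sum\lambda_jW_j=\text{constant}$ among the nonconstant coefficients, with $\lambda\ge0$ and $\lambda\ne0$. Without one, the dynamic program takes expected polynomial time for any bounded parameter densities. With one, and uniform parameters, it takes time $2^{\Omega(\sqrt n)}$ with high probability.
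- Theorem 3 shows, for rational polynomial coefficient functions, that no other algorithm removes the obstruction for all capacities, unless worst-case lattice problems are easy.

Our polynomials have much larger degree than those known for independent coefficients, and we do not allow an adversarial row. The gain is in the dependence permitted: one random number per object can suffice, whatever the number of constraints.

Section 3 gives examples. They include the power laws of Mamer and Schilling, an exact criterion for a class of concave value functions, and a hardness result at capacity 1.

## 2 RESULTS

Put $d=m+1$ and $Z_i=(X_i,-W_{1i},\dots,-W_{mi})$. For $S\subseteq[n]=\{1,\dots,n\}$ write $Z(S)=\sum_{i\in S}Z_i$, and likewise $X(S)$ and $W_j(S)$. Vectors are ordered coordinatewise, and $\mathbf 1=(1,\dots,1)$. The letters $c,C$ denote positive constants independent of $n$, which may change from line to line.

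DEFINITIONS: Let $\mathcal F$ be a nonrandom family of subsets of $[n]$. Let $N(\mathcal F)$ be the number of maximal points of $\{Z(S):S\in\mathcal F\}$. A set $S\in\mathcal F$ giving a maximal point is *efficient* (Pareto-optimal). We write $N_n$ when $\mathcal F$ consists of all subsets. The data are *rounded with precision $R$*, a positive integer, if each coordinate is rounded toward zero to a multiple of $1/R$.

The dynamic program keeps the list of maximal points for the first $i$ objects. To add an object, it merges the list with its translate by $Z_{i+1}$ and deletes the dominated points. This takes $O(\sum_{i\le n}N_i^2)$ arithmetic operations in all. The last list contains an optimum of (1.1) for every capacity vector $b$.

Two simple cases, with $m=1$, suggest what to assume.

(i) If $X=W$ and $W$ is continuous, every set is efficient and $N_n=2^n$ a.s.

(ii) If $X$ is constant, then $N_n\le n+1$.

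Both distributions lie on a line. In (i), however, the totals are confined to a set in which no point dominates another.

Call $A\subseteq\mathbb R^d$ an *$\varepsilon$-antichain* if it contains no two points $z,z'$ such that every coordinate of $z-z'$ exceeds $\varepsilon$. Our first assumption is this.

**(A1)** The vectors $Z_i\in[-1,1]^d$ are independent. There are an integer $r\ge1$ and numbers $0<\gamma\le1\le\phi$ such that
$$P(Z(B)\in A)\le\phi\,\varepsilon^\gamma \tag{2.1}$$
for every set $B$ of $r$ objects, every $\varepsilon>0$, and every Borel $\varepsilon$-antichain $A$.

Through Theorem 1, any $d\ge1$ and any signs of the coordinates are allowed. We first give two ways of checking (2.1).

**Lemma 1** *Let $Y$ be a random point of $[-r,r]^d$, let $0<\varepsilon\le1$, and let $A$ be a Borel $\varepsilon$-antichain.*

*(i) If $P(Y\in Q)\le\phi_0\varepsilon^{d-1+\gamma}$ for every cube $Q$ of side $\varepsilon$, then $P(Y\in A)\le 2d(4r)^{d-1}\phi_0\varepsilon^\gamma$.*

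*(ii) Let $H$ be a subspace containing a vector with all coordinates positive. If $Y$ has density at most $\phi_0$ on a translate of $H$, then $P(Y\in A)\le C\phi_0\varepsilon$, where $C$ depends only on $H$ and $r$.*

Proof: (i) Tile $\mathbb R^d$ by a grid of half-open cubes of side $\varepsilon$. Group them into diagonals $\{Q+k\varepsilon\mathbf 1:k\in\mathbb Z\}$. The set $A$ meets at most two cubes of each diagonal, and at most $d(4r/\varepsilon)^{d-1}$ diagonals meet $[-r,r]^d$.

(ii) Choose $e\in H$ with $e\ge\mathbf 1$. For every $z$, the set $\{s:z+se\in A\}$ has diameter at most $\varepsilon$. Apply Fubini's theorem in the translate of $H$. ∎

The next lemma is the central step. Dividing the objective space into cubes, and conditioning on all but a few objects, are devices from the work on Pareto optima cited above. The new ingredient is the use of shattering to find whole blocks of objects that enter and leave efficient sets together.

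We need the lemma of Sauer (1972) and Shelah (1972). It says that a family of more than $\sum_{i<s}\binom ni$ subsets of $[n]$ *shatters* some $s$-element set $U$: every subset of $U$ equals $S\cap U$ for some member $S$.

**Lemma 2** *Let $n\ge2$, and let $Z_1,\dots,Z_n\in[-1,1]^d$ be independent. Suppose that (2.1) holds, for all $B$ and $A$, at one value $\varepsilon=2^{-j}$ with $j\ge0$ an integer. For an integer $L\ge1$ put $M=(3n/\varepsilon)^dn^{rL}$. Then for every $\mathcal F$,*
$$P(N(\mathcal F)>M)\le M(\phi\varepsilon^\gamma)^L .$$

Proof: Cover $[-n,n]^d$ by at most $(3n/\varepsilon)^d$ half-open cubes of side $\varepsilon$. For each set $U$ of $rL$ objects, fix in advance a partition into blocks $B_1,\dots,B_L$ of size $r$. Let $\mathcal E(Q,U)$ be the event that for every $l\le L$ there is an efficient set $S_l$ with
$$Z(S_l)\in Q\quad\text{and}\quad S_l\cap U=B_l .$$

If $N(\mathcal F)>M$, then more than $n^{rL}\ge\sum_{i<rL}\binom ni$ efficient sets have their totals in one cube $Q$. These sets shatter some $U$ of size $rL$, so $\mathcal E(Q,U)$ occurs. There are at most $M$ pairs $(Q,U)$. It therefore suffices to prove $P(\mathcal E(Q,U))\le(\phi\varepsilon^\gamma)^L$ for a fixed pair.

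Condition on the objects outside $U$. This determines, for each $l$, the finite set $D_l$ of maximal points of
$$\{Z(S\setminus U):S\in\mathcal F,\ S\cap U=B_l\}.$$
If $S_l$ is as above, then $Z(S_l\setminus U)\in D_l$. Otherwise another member of $\mathcal F$ with the same intersection with $U$ would dominate $S_l$. Thus $\mathcal E(Q,U)$ implies
$$Z(B_l)\in Q-D_l\qquad(l=1,\dots,L).\tag{2.2}$$

Each $Q-D_l$ is an $\varepsilon$-antichain. Indeed, let $z,z'\in Q$ and $y,y'\in D_l$. If every coordinate of $(z-y)-(z'-y')$ exceeded $\varepsilon$, then every coordinate of $y'-y$ would be positive, contradicting the maximality of $y$.

The blocks are disjoint, so the events (2.2) are conditionally independent. By (2.1), each has conditional probability at most $\phi\varepsilon^\gamma$. ∎

**Theorem 1** *Assume (A1). Let $q\ge1$ and $L=\lceil(d(q+1)+1)/\gamma\rceil$. Then for every $n$ and every $\mathcal F$,*
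$$E\big(N(\mathcal F)^q\big)\le C\phi^L\,n^{(q+1)(d+rL)},$$
*where $C$ depends only on $d,r,\gamma,q$. The same bound holds for rounded data, uniformly in the precision $R$.*

Proof: We may take $n\ge2$. Put $M_j=(3n2^j)^dn^{rL}$. By Lemma 2,
$$
\begin{aligned}
E\big(N(\mathcal F)^q\big)&\le M_0^q+\sum_{j\ge0}M_{j+1}^q\,P(N(\mathcal F)>M_j)\\
&\le M_0^q+2^{dq}M_0^{q+1}\phi^L\sum_{j\ge0}2^{j(d(q+1)-\gamma L)} .
\end{aligned}
$$
The last sum is at most 2, which proves the first assertion.

Now round the data, and let $\varepsilon\ge1/R$. If the rounded total of $r$ objects lies in an $\varepsilon$-antichain, then their true total is within $r\varepsilon$, in each coordinate, of one of its grid points. The set of all such locations is a $(2r+1)\varepsilon$-antichain. Hence the rounded data satisfy (2.1) with $(2r+1)\phi$ in place of $\phi$, and Lemma 2 applies whenever $2^j\le R$.

When $2^j>R$, there are at most $(2nR+1)^d\le M_j$ possible totals, so $P(N(\mathcal F)>M_j)=0$. The same summation completes the proof. ∎

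Taking $q=2$, we see that under (A1), with $r$ and $\gamma$ fixed, the dynamic program uses an expected number of operations polynomial in $n$ and $\phi$. On rounded data its expected number of bit operations is polynomial in $n$, $\phi$ and $\log R$.

We turn to a class of distributions for which we can also prove a converse.

**(A2)** We have $(X_i,W_{1i},\dots,W_{mi})=\Phi(T_i)$. The fixed map $\Phi=(X,W_1,\dots,W_m)$ is real analytic on a neighborhood of $I=[0,1]^k$ and takes $I$ into $[0,1]^d$, and $X\not\equiv0$ on $I$. The $T_i$ are independent points of $I$ with densities at most $\phi$.

Write $\Psi=(X,-W_1,\dots,-W_m)$. A *linear trade-off* is a nonzero vector $\lambda\ge0$, supported on the nonconstant coordinates of $\Psi$, such that $\lambda\cdot\Psi$ is constant on $I$. For $m=1$, one exists exactly when $W$ is nonconstant and $X=aW+a'$ with $a>0$.

That convolution smooths a measure on a curved set is a classical fact of harmonic analysis. We use the following form of van der Corput's estimate (Stein (1993), Chapter VIII, Proposition 5). Let $\chi$ be smooth and supported in a ball, let $f$ be smooth and real, and suppose $|\partial^\alpha f|\ge c$ on that ball for some multi-index with $|\alpha|\ge1$. Then
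$$\Big|\int e^{isf(t)}\chi(t)\,dt\Big|\le Cs^{-1/|\alpha|}\qquad(s>0),\tag{2.3}$$
uniformly over such $f$ in a bounded subset of $C^{|\alpha|+1}$.

**Lemma 3** *Assume (A2), and suppose there is no linear trade-off. Delete the constant coordinates of $\Psi$. If any coordinates remain, the resulting vectors satisfy (A1) with $\gamma=1$ and constant $C\phi^r$, where $r$ and $C$ depend only on $\Phi$.*

Proof: Keep the name $\Psi$ for the shortened map, and let $H$ be the span of $\{\Psi(t)-\Psi(0):t\in I\}$. By hypothesis $H^\perp$ contains no nonzero nonnegative vector. Hence $H$ meets the open positive orthant, since otherwise a separating hyperplane would supply such a vector.

Let $O\supset I$ be an open cube on which $\Psi$ is analytic. By analytic continuation, $\Psi-\Psi(0)$ maps $O$ into $H$. Choose a smooth $\chi\ge0$, compactly supported in $O$ and equal to 1 on $I$. Let $\nu$ be the image of $\chi(t)\,dt$ under $\Psi-\Psi(0)$.

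For a unit vector $\xi_0\in H$, the analytic function $\xi_0\cdot\Psi$ is nonconstant. So at each point of $O$, one of its derivatives of positive order is nonzero. Cover the support of $\chi$ by finitely many balls, on each of which one such derivative stays away from zero. The same balls serve for $\xi\cdot\Psi$ when $\xi$ is near $\xi_0$. A partition of unity, (2.3), and compactness of the unit sphere now give
$$|\hat\nu(\xi)|\le C(1+|\xi|)^{-a}\qquad(\xi\in H)$$
for some $a>0$.

Choose $r>d/a$. Then $\hat\nu^{\,r}$ is integrable on $H$, so $\nu^{*r}$ has a bounded density there. If $|B|=r$, the law of $Z(B)-r\Psi(0)$ is at most $\phi^r\nu^{*r}$. Apply Lemma 1(ii). ∎

When there is a trade-off, many packings can be matched only by reproducing one of their weights almost exactly.

**Lemma 4** *Assume (A2) with uniform $T_i$, and suppose there is a linear trade-off. There are a nonconstant weight $W_j$ and constants $c_1,\tau_0,C>0$ for which the following holds with probability tending to 1. There are sets $S_0,U\subseteq[n]$, with $|U|=\lfloor c_1\sqrt n\rfloor$, such that whenever $S=S_0\triangle A$ with $A\subseteq U$, $S'\subseteq[n]$, and $0\le\tau\le\tau_0$,*
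$$Z(S')\ge Z(S)-\tau\mathbf 1\quad\text{implies}\quad|W_j(S')-W_j(S)|\le C\tau.\tag{2.4}$$
*If $\Phi$ is a polynomial map with rational coefficients, $S_0$ and $U$ can be computed in polynomial time from the data rounded with precision $2^n$.*

Proof: Let $\lambda$ be a trade-off. It cannot be supported on the value coordinate alone, so $\lambda_j>0$ for some nonconstant weight $W_j$. In particular $Y=W_1+\dots+W_m$ is positive on a dense subset of $I$.

We choose $\theta=(\theta_0,1,\dots,1)$ with $\theta_0>0$ as follows. If $X/Y$ is nonconstant, take a rational $\theta_0$ such that $\theta\cdot\Psi=\theta_0X-Y$ has both signs. Otherwise $X=aY$ with $a>0$, and $\theta_0=1/a$ makes $\theta\cdot\Psi\equiv0$. This $\theta_0$ too is rational when $\Phi$ is a rational polynomial map. In either case
$$P(|\theta\cdot Z_i|\le\eta)\ge c\eta\qquad(0<\eta\le1).\tag{2.5}$$
To see this in the first case, join a small ball where $\theta\cdot\Psi>0$ to one where $\theta\cdot\Psi<0$ by parallel segments. Each segment contains a zero. Since $\theta\cdot\Psi$ is Lipschitz, each contains an interval of length $c\eta$ on which $|\theta\cdot\Psi|\le\eta$. Integrate over the segments.

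Scale $\lambda$ so that $\lambda\le\theta$, and let $c_0$ be the constant value of $\lambda\cdot\Psi$. Fix a rational $\kappa\in(0,1]$, with $2\kappa<|c_0|$ if $c_0\ne0$. Put $\tau_0=\kappa/(\theta\cdot\mathbf 1)$.

Let $\rho_i$ be the scalar product of $\theta$ with $Z_i$ rounded with precision $2^n$, and let $S_0=\{i:\rho_i>0\}$. By (2.5), the number of $i$ with $|\rho_i|\le\kappa/(2\sqrt n)$ is binomial with mean at least $c\sqrt n$. For a small $c_1\le1$, there are thus at least $\lfloor c_1\sqrt n\rfloor$ such indices with probability tending to 1. Let $U$ consist of the first $\lfloor c_1\sqrt n\rfloor$ of them.

The set $S_0$ maximizes the sum of the $\rho_i$. So for large $n$, every $S=S_0\triangle A$ and every $S'$ satisfy
$$\theta\cdot(Z(S')-Z(S))\le\sum_{i\in A}|\rho_i|+Cn2^{-n}\le\kappa .$$
Suppose that $u=Z(S')-Z(S)+\tau\mathbf 1\ge0$. Then $0\le\lambda\cdot u\le\theta\cdot u\le2\kappa$. On the other hand,
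$$\lambda\cdot u=c_0(|S'|-|S|)+\tau\,\lambda\cdot\mathbf 1,\qquad 0\le\tau\,\lambda\cdot\mathbf 1\le\kappa .$$
Hence $|c_0(|S'|-|S|)|\le2\kappa$, and by the choice of $\kappa$ this term vanishes. It follows that $0\le\lambda_ju_j\le\tau\,\lambda\cdot\mathbf 1$, which gives (2.4). ∎

We can now prove the dichotomy.

**Theorem 2** *Assume (A2).*

*(i) Suppose there is no linear trade-off. For each $q\ge1$ there is a constant $C=C(\Phi,q)$ such that*
$$E\big(N(\mathcal F)^q\big)\le C(n\phi)^C$$
*for every $n$ and $\mathcal F$, with exact or rounded data. In particular, the dynamic program solves (1.1) for all capacities at once in expected polynomial time.*

*(ii) Suppose there is a linear trade-off and the $T_i$ are uniform. Then, for exact data, $P(N_n\ge2^{c\sqrt n})\to1$ for some $c>0$.*

Proof: (i) Split $\mathcal F$ into $n+1$ families according to cardinality. Then $N(\mathcal F)$ is at most the sum of their numbers of maximal points. Within each family the constant coordinates may be deleted. If none remain, the family has at most one maximal point. Otherwise apply Lemma 3 and Theorem 1.

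(ii) A nonconstant analytic function of a uniform parameter has no atoms. So, almost surely, distinct sets have distinct totals $W_j(S)$, where $j$ is as in Lemma 4. Now (2.4) with $\tau=0$ shows that the $2^{|U|}$ sets $S_0\triangle A$ give distinct maximal points. ∎

Part (ii) concerns one algorithm. To treat all algorithms we need a complexity assumption, and we use a standard one.

**(A3)** No randomized polynomial-time algorithm approximates the shortest independent vectors problem, on all lattices, within a factor polynomial in the dimension.

We use (A3) only through the following theorem of Ajtai (1996), in the sharper form due to Micciancio and Regev (2007) and Gentry, Peikert and Vaikuntanathan (2008). Let $n'$, $\beta$ and a prime $p\ge\beta h$ be polynomially bounded in $h$. Suppose a randomized polynomial-time algorithm, given a uniform $h\times n'$ matrix $G$ over $\mathbb Z_p$, finds with probability $h^{-O(1)}$ a nonzero integer vector $z$ with $Gz\equiv0$ and $|z|_2\le\beta$. Then (A3) is false.

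Let $\|x\|$ denote the distance from $x$ to the nearest integer. To *balance* numbers $a_1,\dots,a_n$ is to find a nonzero $\sigma\in\{-1,0,1\}^n$ with
$$\Big\|\sum\sigma_ia_i\Big\|\le2^{-n^{1/6}}.$$
Algorithms read real inputs digit by digit. The next lemma is known in substance; see Regev (2004), Brakerski and Vaikuntanathan (2015), and Vafa and Vaikuntanathan (2025). We include a proof of the form we need.

**Lemma 5** *Under (A3), no randomized polynomial-time algorithm balances $n$ independent uniform numbers in $[0,1)$ with probability $n^{-O(1)}$ for all large $n$.*

Proof: Take $n=h^7$, $n'=n+h$, $\beta=(n+1)\sqrt{n'}$, and a prime $p\in[n^2,2n^2]$. For large $h$ we have $p\ge\beta h$ and $2^{-n^{1/6}}\le p^{-h}$.

Write $G=[G_1\,|\,G_2]$ with $G_1$ square. With probability $1-o(1)$ it is invertible, and then $A=G_1^{-1}G_2$ is uniform. Let $a_i$ have base-$p$ digits $A_{1i},\dots,A_{hi}$, followed by random digits. The $a_i$ are independent and uniform.

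Suppose $\sigma$ balances them. Multiplying by $p^{l-1}$, for $1\le l\le h$, gives
$$\Big\|\sum_i\sigma_i(A_{li}+u_{li})/p\Big\|\le1/p$$
with all $u_{li}\in[0,1)$. Thus $A\sigma\equiv e\pmod p$ for an integer vector $e$ with entries at most $n+1$ in absolute value. Then $z=(-e,\sigma)$ is nonzero, $Gz\equiv0$, and $|z|_2\le\beta$. ∎

Call a distribution of objects *tractable* if some polynomial-time algorithm has the following property for all large $n$. With probability at least $1/2$ over its coin tosses and the $n$ objects, rounded with precision $2^n$, it returns an optimal packing for every rational capacity vector $b\ge0$.

**Theorem 3** *Assume (A3), and assume (A2) with uniform $T_i$ and with $\Phi$ a polynomial map with rational coefficients. Then the distribution is tractable if and only if there is no linear trade-off.*

Proof: Without a trade-off, stop the dynamic program after polynomially many steps, and use Theorem 2(i) and Markov's inequality.

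Now suppose there is a trade-off and the distribution is tractable. We shall balance independent uniform numbers $a_1,\dots,a_n$, contradicting Lemma 5. Let $g=W_j$ be the weight in Lemma 4, and number the parameters so that $\partial_1g\not\equiv0$.

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $f$ is a polynomial of degree at most $D$, where $D\ge1$, and $\max_I|f|\ge c$, then for uniform $T$,
$$P(|f(T)|\le\eta)\le C\eta^{1/D},\tag{2.6}$$
with $C$ depending only on $k,D,c$.

*Step 1: encoding the $a_i$ in random objects.* Choose an integer $K\ge1$ so that $\eta=n^{-K}$ satisfies $P(|\partial_1g(T)|<2\eta)=O(n^{-2})$. Let $M=n^2/\eta^2$.

A *cell* is a segment in $I$, parallel to the first axis, on which $|\partial_1g|\ge\eta$ and which $Mg$ maps onto an interval between consecutive integers. Distinct cells have disjoint relative interiors. A cell has length at most $1/(M\eta)=\eta/n^2$, so $\partial_1g$ varies over it by a factor $1+O(n^{-2})$.

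For large $n$, a point lies in a cell if $|\partial_1g|\ge2\eta$ there and its first coordinate is at least $\eta/n^2$ from 0 and 1. A uniform point satisfies these conditions with probability $1-O(n^{-2})$.

Draw independent uniform points $T_i'$. If $T_i'$ lies in a cell, let $T_i$ be the point of that cell at which
$$Mg(T_i)\equiv a_i\pmod 1.\tag{2.7}$$
Otherwise let $T_i=T_i'$. Given the cell, $T_i'$ is uniform on it, while $T_i$ has density proportional to $|\partial_1g|$. Hence the law of $(T_1,\dots,T_n)$ is within $O(1/n)$ of uniform in total variation, and (2.7) holds for all $i$ with probability $1-O(1/n)$.

Outside an event of probability $o(1)$, bisection locates all the $T_i$ to within $2^{-n^2}$ in polynomial time, and this determines the rounded objects. Indeed, (2.6) and a union bound show that, with probability $1-o(1)$, no $Mg(T_i')$ is within $2^{-n^{3/2}}$ of an integer, and no nonconstant coordinate of any $\Phi(T_i)$ is that close to a multiple of $2^{-n}$. The constant coordinates are rational.

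*Step 2: finding two packings of nearly equal weight.* Compute $S_0$ and $U$ as in Lemma 4. Choose $A\subseteq U$ uniformly, and put $S=S_0\triangle A$. Let $\tau=2^{-\lceil n^{1/3}\rceil}$. Obtain $b$ by raising each total weight of $S$, in the rounded data, to the nearest multiple of $\tau$ at or above it. Run the supposed algorithm with capacity $b$, and call its output $S'$.

There are at most $(n/\tau+1)^m$ possible vectors $b$. For fixed objects and coin tosses of the algorithm, there are at most that many outputs. So the probability that $S'=S$ is at most
$$(n/\tau+1)^m\,2^{-\lfloor c_1\sqrt n\rfloor}=o(1).$$

With probability at least $1/2-o(1)$, therefore, $S'$ is optimal, $S'\ne S$, and (2.4) and (2.7) hold. Since $S$ is feasible and $n2^{-n}\le\tau$, optimality gives $Z(S')\ge Z(S)-2\tau\mathbf 1$.

Let $\sigma$ be the difference of the indicator vectors of $S'$ and $S$. By (2.7) and (2.4),
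$$\Big\|\sum\sigma_ia_i\Big\|\le M\,|W_j(S')-W_j(S)|\le CM\tau\le2^{-n^{1/6}}$$
for large $n$. Thus $\sigma$ balances the $a_i$. ∎

## 3 EXAMPLES

**Example 1** (Mamer and Schilling, 1988; Pisinger, 2005). Let $m=1$. Let $f:[0,1]\to[0,1]$ be convex or concave, differentiable on $(0,1)$, and suppose that for some $c,p>0$,
$$|f'(s)-f'(t)|\ge c|s-t|^p\qquad(0<s,t<1).\tag{3.1}$$
Let the $T_i\in[0,1]$ be independent with densities at most $\phi$. Take either $(W_i,X_i)=(T_i,f(T_i))$ for all $i$, or $(W_i,X_i)=(f(T_i),T_i)$ for all $i$.

The variables $u=T_1+T_2$ and $v=|T_1-T_2|/2$ have joint density at most $2\phi^2$. For fixed $u$, the sum
$$f(T_1)+f(T_2)=f(u/2+v)+f(u/2-v)$$
is monotone in $v$, with derivative at least $cv^p$ in absolute value. It therefore lies in a given interval of length $\varepsilon$ only for $v$ in an interval of length $C\varepsilon^{1/(p+1)}$.

So the total of two objects falls in a square of side $\varepsilon$ with probability at most $C\phi^2\varepsilon^{1+1/(p+1)}$. By Lemma 1(i), (A1) holds with $r=2$, and the problem is solved exactly in expected polynomial time.

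This covers the last example of Mamer and Schilling, in which $X$ is uniform and $W=X^\alpha$, for every real $\alpha>1$: take $p=\max(1,\alpha-1)$. It also covers the continuous version of Pisinger's "circle" instances, in which $W$ is uniform and $X$ is proportional to $\sqrt{4W-W^2}$: take $p=1$.

**Example 2.** Let $W$ be uniform on $(0,1)$ and $X=f(W)$, where $f:[0,1]\to[0,1]$ is concave and continuously differentiable, with $f'(1)>0$. Then *$E(N_n)$ is bounded by a polynomial in $n$ if and only if (3.1) holds for some $c,p>0$.*

Sufficiency is Example 1. For necessity, suppose (3.1) always fails, and fix $p>2$. There are then arbitrarily small $\eta$ for which $f'$ varies by at most $\eta^p$ on some interval of length $\eta$. Let $w$ be its midpoint, so that $w\ge\eta/2$. Put
$$n=\lceil\eta^{-2}\rceil,\qquad L=\lfloor\tfrac p2\log_3(1/\eta)\rfloor,\qquad\psi(t)=f(t)-f'(w)t .$$
The concave function $\psi$ is greatest at $w$, and is nonnegative and nondecreasing on $[0,w]$. Also $\psi(t)\ge\psi(w)-\eta^p|t-w|$ when $|t-w|\le\eta/2$. Write $\psi(S)=\sum_{i\in S}\psi(W_i)$.

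With probability tending to 1 as $\eta\to0$, at least $2L$ weights lie in $[w,w+\eta/(4L)]$. Pair off the $2L$ of lowest index. A *candidate* consists of the set $B$ of all objects lighter than $w$, together with one object from each pair. Every candidate $S$ satisfies
$$W(S)\le W(B)+Lw+\eta/4,\qquad\psi(S)\ge\psi(B)+L\psi(w)-\eta^p .$$

Let $S'$ be an efficient set with $Z(S')\ge Z(S)$. Say it omits $D\subseteq B$ and contains $L+e$ objects outside $B$. Then $W(D)\ge ew-\eta/4$. We claim that
$$\psi(D)\ge e\psi(w)-\eta^p .$$
This is clear if $e\le0$. If $e\ge1$, transfer weight from lighter to heavier members of $D$ until all but at most one weigh $0$ or $w$. By concavity this does not increase $\psi(D)$. Afterwards $e-1$ members weigh $w$ and another weighs at least $w-\eta/4$, which proves the claim.

It follows that $\psi(S')\le\psi(B)+L\psi(w)+\eta^p\le\psi(S)+2\eta^p$. Since $X(S')\ge X(S)$, we obtain
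$$0\le W(S)-W(S')\le2\eta^p/f'(1).$$

Given which objects lie below, in, and above $[w,w+\eta/(4L)]$, the paired weights are independent and uniform on that interval. The differences between candidate weights are given by fewer than $3^L$ nonzero signed sums of them. The probability that one of these is at most $2\eta^p/f'(1)$ in absolute value is $O(3^LL\eta^{p-1})=o(1)$.

So, with probability tending to 1, the candidates lead to distinct maximal points, and $N_n\ge2^L\ge n^{p/7}$. As $p$ is arbitrary, $E(N_n)$ has no polynomial bound.

The strictly concave function with $f(0)=0$ and $f'(t)=1-e^{-1/t}$ violates (3.1). Thus "analytic" cannot be replaced by "infinitely differentiable" in Theorem 2(i).

**Example 3.** For any fixed $m$, let $X$ be uniform and $W_j=X^{j+1}$. The functions $1,t,\dots,t^{m+1}$ are linearly independent, so there is no trade-off. The problem is solved in expected polynomial time, although one random number determines all $m+1$ coefficients of an object.

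Next let the $m$ weights be independent and uniform, as in Frieze and Clarke (1984). If $X=\frac1m\sum W_j^2$, Theorem 2(i) again applies. If $X=\frac1m\sum W_j$, there is a trade-off, and under (A3) the distribution is not tractable.

In Theorem 3 the capacity is chosen after the objects are drawn. Our last example shows that hardness also occurs in the model of Mamer and Schilling, where the capacity is fixed.

**Example 4.** Let $m=1$ and $b_1=1$, with $W$ uniform on $(0,1)$. Compare
$$X=\tfrac12(1+W^2)\qquad\text{and}\qquad X=\tfrac12(1+W).$$
On the same weights, the two optimal values differ by at most $1/2$. The first problem is solved in expected polynomial time, by Theorem 2(i). We show that *under (A3), no always-correct algorithm solves the second, rounded with precision $2^n$, in expected polynomial time.*

Put $t=\sqrt{2/n}$, $L=\lfloor n^{1/5}\rfloor$, $\eta=t/(2L)$ and $\tau=2^{-L}$. Let $B$ be the set of objects lighter than $t$. By Chebyshev's inequality, for large $n$ there is probability at least $1/2$ that $\big||B|-\sqrt{2n}\big|\le2n^{1/4}$ and at least $2L$ weights lie in $[t,t+\eta]$. Condition on which objects lie below, in, and above this interval, in any such outcome.

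Then $W(B)$ is a sum of independent uniform variables, with mean $1+O(n^{-1/4})$ and standard deviation of order $n^{-1/4}$. By the local limit theorem, its density is at most $Cn^{1/4}$ everywhere and at least $cn^{1/4}$ on $[1-n^{-1/4},1]$.

Form $2^L$ candidates from $B$ and $L$ pairs in $[t,t+\eta]$, as in Example 2. Let $Y$ count the candidates with weight in $[1-\tau,1]$. Since $L(t+\eta)=o(n^{-1/4})$, each is counted with probability between $cn^{1/4}\tau$ and $Cn^{1/4}\tau$. Two distinct candidates have weights within $\tau$ of each other with probability at most $2\tau/\eta$, independently of $W(B)$. Therefore
$$E(Y)\ge cn^{1/4},\qquad E(Y^2)\le Cn^{1/4}(1+2/\eta),\qquad P(Y>0)\ge\frac{E(Y)^2}{E(Y^2)}\ge cn^{-9/20}.$$

Suppose a candidate $S$ is counted. Any set with more objects than $S$ weighs at least
$$W(B)+(L+1)t\ge1-\tau+t/2>1+\tau .$$
An optimum $S'$ of the rounded problem has $W(S')\le1+n2^{-n}$, so $|S'|\le|S|$. Comparing values gives
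$$|S'|+W(S')\ge|S|+W(S)-2n2^{-n}.$$
Hence $|W(S')-1|\le2\tau$, and for large $n$ the indicator vector of $S'$ balances $W_1,\dots,W_n$.

An exact algorithm with a polynomial bound on its expected time, stopped at $n$ times that bound, would thus balance uniform numbers with probability at least $cn^{-9/20}-1/n$. This contradicts Lemma 5.

## References

Ajtai, M., "Generating Hard Instances of Lattice Problems," *Proc. 28th ACM Symposium on Theory of Computing*, 99–108, 1996.

Beier, R. and B. Vöcking, "Random Knapsack in Expected Polynomial Time," *Journal of Computer and System Sciences*, **69**, 306–329, 2004.

Brakerski, Z. and V. Vaikuntanathan, "Constrained Key-Homomorphic PRFs from Standard Lattice Assumptions," *Proc. Theory of Cryptography Conference*, 2015.

Brudnyi, Yu. A. and M. I. Ganzburg, "On an Extremal Problem for Polynomials in n Variables," *Mathematics of the USSR–Izvestiya*, **7**, 345–356, 1973.

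Brunsch, T. and H. Röglin, "Improved Smoothed Analysis of Multiobjective Optimization," *Journal of the ACM*, **62**(1), 2015.

Chvátal, V., "Hard Knapsack Problems," *Operations Research*, **28**, 1402–1411, 1980.

Dyer, M. E. and A. M. Frieze, "Probabilistic Analysis of the Multidimensional Knapsack Problem," *Mathematics of Operations Research*, **14**, 162–176, 1989.

Frieze, A. M. and M. R. B. Clarke, "Approximation Algorithms for the m-dimensional 0–1 Knapsack Problem: Worst-Case and Probabilistic Analyses," *European Journal of Operational Research*, **15**, 100–109, 1984.

Gentry, C., C. Peikert and V. Vaikuntanathan, "Trapdoors for Hard Lattices and New Cryptographic Constructions," *Proc. 40th ACM Symposium on Theory of Computing*, 197–206, 2008.

Mamer, J. W. and K. E. Schilling, "On the Growth of Random Knapsacks," Working Paper 355, Western Management Science Institute, UCLA, 1988.

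Micciancio, D. and O. Regev, "Worst-Case to Average-Case Reductions Based on Gaussian Measures," *SIAM Journal on Computing*, **37**, 267–302, 2007.

Moitra, A. and R. O'Donnell, "Pareto Optimal Solutions for Smoothed Analysts," *SIAM Journal on Computing*, **41**, 1266–1284, 2012.

Nemhauser, G. L. and Z. Ullmann, "Discrete Dynamic Programming and Capital Allocation," *Management Science*, **15**, 494–505, 1969.

Pisinger, D., "Where Are the Hard Knapsack Problems?" *Computers and Operations Research*, **32**, 2271–2284, 2005.

Regev, O., "New Lattice-Based Cryptographic Constructions," *Journal of the ACM*, **51**, 899–942, 2004.

Röglin, H., "Smoothed Analysis of Pareto Curves in Multiobjective Optimization," arXiv:2010.11064, 2020.

Röglin, H. and S.-H. Teng, "Smoothed Analysis of Multiobjective Optimization," *Proc. 50th IEEE Symposium on Foundations of Computer Science*, 681–690, 2009.

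Sauer, N., "On the Density of Families of Sets," *Journal of Combinatorial Theory A*, **13**, 145–147, 1972.

Shelah, S., "A Combinatorial Problem; Stability and Order for Models and Theories in Infinitary Languages," *Pacific Journal of Mathematics*, **41**, 247–261, 1972.

Stein, E. M., *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.

Vafa, N. and V. Vaikuntanathan, "Symmetric Perceptrons, Number Partitioning and Lattices," arXiv:2501.16517, 2025.
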